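# A Note on Weighted k-Nearest Neighbor Rules Under a General Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—With unlimited training data, no weighting of the k nearest neighbors has a smaller probability of error than equal weights. For finitely many classes and decisions, with ties resolved by using fewer neighbors, we find all losses for which the same holds of the expected loss for every k and every distribution. Their Bayes risks are, up to a linear term, the signed sums of Bayes risks of plurality votes among disjoint groups of classes. For any other loss and every large k, extra weight on the nearest neighbor gains order $k^{-1/2}$ on some distribution, and this order is sharp. When classes and decisions are the vertices of a connected graph and the loss is their distance, equal weights are best exactly when the graph is quasi-median.**

## I. INTRODUCTION

In a reply to Dudani [1], Bailey and Jain [2] proved that the majority rule has the least asymptotic probability of error among weighted k-nearest neighbor rules (see also [3, ch. 5]). Their proof exchanges the names of two classes, and so it relies on all errors being equally costly. In many problems they are not. The classes may be ordered or arranged in a hierarchy, or the classifier may reject a pattern or return a short list. A weighted rule then takes the decision with the least weighted loss on the neighbors. For which losses does the theorem of Bailey and Jain remain true?

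Later work has found gains from weighting when the training set is finite [4], [5]. These gains arise because nearer neighbors carry more information, which is no longer so in the limit considered here. In that limit the question is whether empirical risk minimization on identically distributed data can be improved by unequal weights. Equal weights are known to be best for a convex function of a weighted mean [6], and exchange arguments apply to ranking problems with permutation-invariant losses [7]. On the other hand, Loog, Viering, and Mey [8] show that a risk minimizer can profit from discarding an observation. We know of no earlier necessary and sufficient condition.

In this note we give such a condition for all finite loss matrices. It can be checked on the edges and two-dimensional faces of a polytope, and it is equivalent to an explicit formula for the Bayes risk. The formula extends the decomposition of generalized permutohedra into signed sums of simplices due to Ardila, Benedetti, and Doker [9]. We then determine the metric losses that satisfy the condition.

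## II. TREATMENT OF TIES UNDER A GENERAL LOSS

Let the classes be $1,\dots,c$, and let there be finitely many decisions. Decision $a$ incurs the loss $\ell(a,y)$ on class $y$. Its *gain vector* is $g_a=-(\ell(a,1),\dots,\ell(a,c))$. Put

$$V(s)=\max_a\, g_a\cdot s ,$$

so that $-V(p)$ is the Bayes risk for the class probabilities $p$. A decision attaining the maximum is *optimal at* $s$. We write $e_y$ for a coordinate vector, $1_A$ for the indicator vector of a set $A$, and $s(A)=s\cdot 1_A$.

Let $\theta_1,\dots,\theta_k$ be the classes of the neighbors, nearest first. Weights $t_i\ge0$ give the tally $S=\sum_i t_ie_{\theta_i}$. The weighted rule proceeds as follows.

1) Keep the decisions that are optimal at $S$.

2) Among these, keep those with the largest unweighted total gain on the nearest $k$ neighbors, then on the nearest $k-1$, and so on down to one.

3) Among the survivors, take the lexicographically largest gain vector.

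The *unweighted rule* has $t=\mathbf 1=(1,\dots,1)$. For the zero-one loss it is the majority rule with the second tie-breaking method of [2]. Step 3) only separates decisions that agree on every observed class.

For small $\varepsilon>0$, steps 1) and 2) amount to maximizing the gain against the tally $\tilde S$ formed with the weights

$$\tilde t_i=t_i+\varepsilon+\varepsilon^2+\dots+\varepsilon^{k+1-i}. \tag{1}$$

These weights are *separating*: they are positive, and different sets of neighbors have different total weights. The gain vector finally selected is $\nabla V(\tilde S+\xi)$, where $\xi=(\delta,\delta^2,\dots,\delta^c)$ and $\delta>0$ is small enough given $\varepsilon$.

Some condition on the loss is needed even in the absence of ties. Suppose that misclassifying class 1 costs 1, misclassifying class 2 costs 3, and the class probabilities are $(0.9,0.1)$ everywhere. For $k=2$ the unweighted rule decides class 2 with probability $0.19$ and has risk $0.414$. The weights $(4,1)$ follow the nearest neighbor and have risk $0.36$.

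## III. ASYMPTOTIC RISK OF A WEIGHTED RULE

Let $r(t,p)$ be the expected loss when the test class and $\theta_1,\dots,\theta_k$ are independent with distribution $p$. As in [2], let the weights be any measurable function of the test pattern $x$ and its neighbors $X_k=(x_1,\dots,x_k)$ among $n$ training patterns. Let $p(x)$ be the vector of class probabilities at $x$. For independent, identically distributed patterns in a Euclidean space, with distance ties broken at random, $E\|p(x_i)-p(x)\|_1\to0$ as $n\to\infty$ [3, Lemma 5.4]. The risk of the rule is therefore

$$E\,r\big(t(x,X_k),p(x)\big)+o(1).$$

Constant functions $t$ and $p$ are allowed. Hence the unweighted rule is asymptotically best for every distribution exactly when

$$\Delta_k=\sup_{t,p}\,\{r(\mathbf 1,p)-r(t,p)\}$$

is zero.

Let $O=(0,\infty)^c$. For $s\in O$, let $F(s)$ be the convex hull of the gain vectors optimal at $s$. We call it a *Bayes face*. For $s'$ near $s$, $F(s')$ is the face of $F(s)$ on which $g\cdot(s'-s)$ is largest. In particular, faces of Bayes faces are Bayes faces.

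A *ballot* $\mathcal B$ is a family of two or more disjoint nonempty sets of classes, called *blocks*. The blocks need not cover all classes. Put $V_{\mathcal B}(s)=\max_{A\in\mathcal B}s(A)$. Thus $1-V_{\mathcal B}(p)$ is the Bayes error in guessing a block that contains the class.

*Theorem 1:* For a finite loss matrix, with ties resolved as in Section II, the following are equivalent.

a) $\Delta_k=0$ for every $k$.

b) Every one-dimensional Bayes face is parallel to $1_A-1_B$ for some ballot $\{A,B\}$. Every two-dimensional Bayes face is either centrally symmetric or parallel to the plane through $1_A,1_B,1_C$ for some ballot $\{A,B,C\}$.

c) There are a vector $b$ and real numbers $\gamma_{\mathcal B}$ such that

$$V(s)=b\cdot s+\sum_{\mathcal B}\gamma_{\mathcal B}V_{\mathcal B}(s),\qquad s\in O. \tag{2}$$

If these conditions fail, there are $\tau,\beta>0$ such that, for every large $k$, some probability vector $p^{(k)}$ satisfies

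$$r(\mathbf 1,p^{(k)})-r\big((1+\tau\sqrt k,1,\dots,1),\,p^{(k)}\big)\ge \beta/\sqrt k. \tag{3}$$

Inequality (3) holds whichever tied decisions the two rules select. For every finite loss matrix, $\Delta_k=O(k^{-1/2})$.

*Proof:* The risk of the unweighted rule exceeds the Bayes risk by at most $\max_{a,a'}\|g_a-g_{a'}\|_2\,E\|S/k-p\|_2$. The expectation is at most $k^{-1/2}$, which gives the last assertion. We show in turn that failure of b) implies (3), that b) implies c), and that c) implies a).

### A. Failure of b) implies (3)

Let $p\in O$ be a probability vector for which $F=F(p)$ has dimension one or two. Let $L$ be the linear space parallel to $F$. Then $p\in L^\perp$, and $F(s)=F$ for all $s\in L^\perp$ near $p$. Give $L$ the inner product $\langle u,v\rangle_p=\sum_yp_yu_yv_y$, with norm $|v|_p$.

Let $G$ be a centered normal vector with covariance $\operatorname{diag}(p)-pp^T$. For $v\in L$, the variance of $v\cdot G$ is $|v|_p^2$. For each $h$, therefore, $g\cdot(G+h)$ almost surely has a unique maximizer $g\in F$. Let $\Gamma(h)$ be its expectation, which is continuous in $h$, and put

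$$\Psi(\tau)=\sum_y p_y\Gamma(\tau e_y).$$

We first show that (3) holds if $\Psi(\tau)\ne\Psi(0)$ for some $\tau>0$. Take $p^{(k)}=p+h/\sqrt k$, where $\sum_yh_y=0$, and use the weights in (3). By the central limit theorem,

$$(S-kp)/\sqrt k\ \Rightarrow\ G+h+\tau e_Y,$$

where $Y$ has distribution $p$ and is independent of $G$. Outside an event of exponentially small probability, $S/k$ is so near $p$ that the selected gain vector $g$ lies in $F$. In that case $g\cdot p=V(p)$, and $g$ maximizes $g\cdot(S-kp)$ over $F$. Since the limiting maximizer is almost surely unique, under any treatment of ties we have

$$-r(t,p^{(k)})=V(p)+k^{-1/2}\,h\cdot\sum_yp_y\Gamma(h+\tau e_y)+o(k^{-1/2}).$$

The unweighted rule is the case $\tau=0$. Thus $\sqrt k$ times the left side of (3) tends to $h\cdot D(h)$, where

$$D(h)=\sum_yp_y\Gamma(h+\tau e_y)-\Gamma(h).$$

The vector $D(0)$ is nonzero and orthogonal to $p$, so its orthogonal projection on $\{h:\sum_yh_y=0\}$ is nonzero. A small positive multiple $h$ of this projection has $h\cdot D(h)>0$, and (3) follows.

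It remains to derive b) on the assumption that $\Psi$ is constant for every such $p$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

*Segments.* If $F=[g,g+v]$, then

$$\Psi(\tau)=g+v\sum_yp_y\Phi(\tau v_y/|v|_p).$$

The coefficient of $\tau^3$ gives $\sum_yp_yv_y^3=0$. By varying $p$ and rescaling, this holds on an open subset of $v^\perp$. Hence the vector $(v_y^3)$ is a multiple of $v$, and all nonzero entries of $v$ have the same magnitude. Both signs occur because $v\cdot p=0$. So $v$ is a multiple of some $1_A-1_B$.

*Polygons.* Traverse the boundary of $F$ once. For each edge vector $w$, let $v=w/|w|_p$, and let $u\in L$ be the outward unit normal for $\langle\cdot,\cdot\rangle_p$. Identify linear functionals on $L$ with vectors by this inner product. Then $G$ becomes a standard normal vector in the plane. The maximizing vertex is constant between the rays spanned by the normals, and it changes by $w$ when the ray of $u$ is crossed in the direction $v$. Integrating the normal density along these rays gives

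$$\Psi'(\tau)=\sum_w w\sum_y p_yv_y\,\phi(\tau v_y)\,\Phi(\tau u_y).$$

By the result for segments, $\phi(\tau v_y)$ has the same value for all $y$ with $v_y\neq0$. Also $\sum_yp_yv_y=\sum_yp_yv_yu_y=0$. The inner sum is therefore $-\kappa\tau^3/(12\pi)+O(\tau^5)$, where

$$\kappa=\sum_yp_yv_yu_y^3 .$$

Parallel edges have the same $\kappa$. Let $W_j$ be the sum of the one or two edge vectors in the $j$th direction. We obtain

$$\sum_jW_j=0,\qquad \sum_j\kappa_j(p)W_j=0. \tag{4}$$

Consider all $p\in L^\perp$ with coordinate sum one for which $\langle\cdot,\cdot\rangle_p$ is positive definite on $L$. They form a relatively open convex set, on which the $\kappa_j$ are real analytic. Since (4) holds on an open part of this set, it holds on all of it. We may thus substitute vectors $p$ having zero entries.

Suppose that $F$ is not centrally symmetric. Then some $W_j$ is nonzero, and by (4) at least three are. Let $Z$ be the set of nonzero functionals on $L$ of the form $v\mapsto v_y$. They span the dual plane, and the original $p$ gives a strictly positive combination of them equal to zero. So they span that plane positively. A finite set that positively spans a plane contains either two independent pairs of opposite vectors or three vectors that positively span it [10].

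If $f_1,f_2\in Z$ are independent and are used as coordinates on $L$, the result for segments leaves only the edge directions $(1,0)$, $(0,1)$, $(1,1)$, and $(1,-1)$.

*Case 1:* $Z$ contains $\pm f_1$ and $\pm f_2$. Choose a class for each of these four functionals. Give mass $1/3$ to each of the first two and $1/6$ to each of the others. The two axis directions have $\kappa=0$. For $v\propto(1,\pm1)$ we have $u\propto(1,\mp2)$, so $\kappa$ is a nonzero multiple of $2/3-8/3$. By (4), both diagonal sums $W_j$ vanish. At most two nonzero sums remain, a contradiction.

*Case 2:* $Z$ contains $f_1$, $f_2$, and $f_3=-\lambda_1f_1-\lambda_2f_2$ with $\lambda_1,\lambda_2>0$. The direction $(1,0)$ requires $\lambda_1=1$, the direction $(0,1)$ requires $\lambda_2=1$, and $(1,1)$ requires $\lambda_1+\lambda_2=1$. At least three directions occur, so they are exactly $(1,0),(0,1),(1,-1)$, and $f_1+f_2+f_3=0$. Now (4) forces the three $\kappa_j$ to be equal. Moreover, each member of $Z$ takes values in $\{0,\pm1\}$ on these three vectors, so it is one of the $\pm f_i$.

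Suppose that some $-f_i$ belongs to $Z$, say $-f_1$. Give masses $2/5,1/5,1/5,1/5$ to classes representing $f_1,-f_1,f_2,f_3$, and describe vectors by their values under $(f_1,f_2,f_3)$. For $v\propto(0,1,-1)$ we have $u\propto(2,-1,-1)$ and $\kappa=0$. For $v\propto(1,-1,0)$ we have $u\propto(1,3,-4)$, and $\kappa$ is a nonzero multiple of $3-27$. This is a contradiction.

Hence $Z=\{f_1,f_2,f_3\}$. If $A_i$ is the set of classes whose functional is $f_i$, every $v\in L$ equals $\sum_if_i(v)1_{A_i}$, with coefficients summing to zero. This proves b).

### B. Condition b) implies c)

For a ballot $\mathcal A$, let $H_{\mathcal A}$ be the convex set of $s\in O$ at which all its blocks have the same total $\sigma(s)$. We abbreviate $H_{\{A,B\}}$ to $H_{AB}$, and similarly for other subscripts. A *generic* point of such a set is one outside a suitable finite union of its hyperplanes. A *step function* is locally constant off such a union, and two step functions are identified if they agree at generic points. The jump of a step function across a hyperplane is a step function on that hyperplane. A step function without jumps is constant.

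If $C$ is nonempty and disjoint from the blocks of $\mathcal A$, write $\mathcal A+C$ for the enlarged ballot, and call $H_{\mathcal A+C}$ a *cut* of $H_{\mathcal A}$. The jump across it is the value on the side $s(C)<\sigma(s)$ minus the value on the other side. A step function is *regular* if it jumps only across cuts.

If $s(C)=\sigma(s)$ throughout $H_{\mathcal B}$, then $1_C$ is an affine combination of the indicators of the blocks, so $C\in\mathcal B$. Hence different sets give different cuts, and exactly two cuts of $H_{\mathcal A}$ contain $H_{\mathcal A+C+C'}$.

By b), $\nabla V$ can jump only across the sets $H_{AB}$. Write its change, on passing to the side $s(A)>s(B)$, as $m_{AB}(s)(1_A-1_B)$. We claim that these functions extend to a family of regular step functions $m_{\mathcal A}$ on $H_{\mathcal A}$ such that

$$m_{\mathcal A+C}\text{ is the jump of }m_{\mathcal A}\text{ across }H_{\mathcal A+C}. \tag{5}$$

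*Two blocks.* Let $s$ be a generic point of a hyperplane $K$ of $H_{AB}$. Then $F(s)$ is parallel to a subspace of the plane $K^\perp$. If $F(s)$ is a point or a segment, $m_{AB}$ has no jump at $s$. If it is a polygon, the values of $m_{AB}$ on the two sides of $K$ are the lengths of its two sides parallel to $1_A-1_B$, in units of that vector. An absent side has length zero.

A jump therefore requires a polygon that is not centrally symmetric. By b), $K^\perp$ is then spanned by the differences of the indicators of three disjoint nonempty sets. Those differences are its only nonzero vectors with entries in $\{0,\pm1\}$. So two of the sets are $A$ and $B$, and $K$ is a cut. Thus $m_{AB}$ is regular.

*Three blocks.* At a generic point of $H_{ABC}$, let $J_{AB},J_{BC},J_{CA}$ be the jumps of $m_{AB},m_{BC},m_{CA}$. Go around this point through the six orderings of $s(A),s(B),s(C)$. The changes of $\nabla V$ sum to zero, which gives

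$$J_{AB}(1_A-1_B)+J_{BC}(1_B-1_C)+J_{CA}(1_C-1_A)=0.$$

The three jumps are therefore equal. Their common value defines $m_{ABC}$.

*Induction.* Let $\nu\ge3$. Suppose that the functions are defined and satisfy (5) for ballots of size at most $\nu$, and are regular for sizes below $\nu$. Let $|\mathcal A|=\nu$, and let $m_{\mathcal A}$ jump across $K$.

Fix $A\in\mathcal A$. Since $m_{\mathcal A}$ is a jump of the regular function $m_{\mathcal A\setminus\{A\}}$, the hyperplane $K$ has an equation $s(C)=\sigma(s)$ with $C$ disjoint from all blocks except possibly $A$. Removing a different block gives another equation for $K$, whose set is disjoint from $A$. Thus small transfers of mass within $A$ preserve $K$, and $C$ either contains $A$ or is disjoint from it. If $C\supseteq A$, the equation holds everywhere or nowhere on $H_{\mathcal A}$. So $K$ is a cut, and $m_{\mathcal A}$ is regular.

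Now let $\mathcal B=\mathcal A'+C+C'$ have size $\nu+1$. At a generic point of $H_{\mathcal B}$, the jumps of $m_{\mathcal A'+C}$ and $m_{\mathcal A'+C'}$ both equal the mixed second difference of $m_{\mathcal A'}$ over the four adjacent cells. Hence (5) defines $m_{\mathcal B}$ unambiguously. This proves the claim.

Working from larger ballots to smaller ones, we next choose constants $\gamma_{\mathcal A}$ so that

$$m_{\mathcal A}(s)=\sum_{\mathcal B\supseteq\mathcal A}\gamma_{\mathcal B}\prod_{C\in\mathcal B\setminus\mathcal A}1\{s(C)<\sigma(s)\}. \tag{6}$$

If (6) holds for larger ballots, the terms with $\mathcal B\ne\mathcal A$ form a regular step function whose jump across $H_{\mathcal A+C}$ is $m_{\mathcal A+C}$. Subtracting it from $m_{\mathcal A}$ leaves a constant, which we take as $\gamma_{\mathcal A}$.

For $\mathcal A=\{A,B\}$, the right side of (6) describes the jump of the gradient of $\sum\gamma_{\mathcal B}V_{\mathcal B}$ across $H_{AB}$. So the gradient of $V-\sum\gamma_{\mathcal B}V_{\mathcal B}$ has no jumps, and (2) follows.

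Conversely, the successive jumps of any function of the form (2) are given by (6). It follows by downward induction that *the coefficients in (2) are unique*.

### C. Condition c) implies a)

For separating weights $t$, formula (2) shows that $\nabla V(S+\xi)$ equals

$$g(\theta,t)=b+\sum_{\mathcal B}\gamma_{\mathcal B}1_{A(\mathcal B)}.$$

Here $A(\mathcal B)$ is the block with the largest tally. If no neighbor falls in any block, it is the block with the smallest element. Fix $p$ and put $U(t)=E\,g(\theta,t)\cdot p$. By (1), it suffices to prove $U(t)\le U(\tilde{\mathbf 1})$ for all separating $t$.

On positive weights, $U$ is constant on each cell cut out by the hyperplanes $t(I)=t(J)$, where $I,J$ are disjoint nonempty sets of indices. Move $t$ within its cell so that the segment from $t$ to $\tilde{\mathbf 1}$ crosses these hyperplanes one at a time. Consider a crossing at $t^*$, where $t(I)-t(J)$ becomes positive. It is still positive at $\tilde{\mathbf 1}$, so $|I|\ge|J|$.

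Let $S^*$ be the tally at $t^*$. For an ordered pair of disjoint nonempty sets $A,B$, let $E_{AB}$ be the event that $\{i:\theta_i\in A\}=I$ and $\{i:\theta_i\in B\}=J$. The leading block of a ballot containing $A$ and $B$ changes from $B$ to $A$ exactly when $E_{AB}$ occurs and its other blocks have smaller tallies. The change in $g$ is therefore

$$\sum_{(A,B)}1\{E_{AB}\}\,m_{AB}(S^*)(1_A-1_B),$$

with $m_{AB}$ given by (6).

On $E_{AB}$ we have $S^*(C)\ne S^*(A)$ for every $C$ disjoint from $A\cup B$. So $m_{AB}(S^*)$ is also the value of $m_{AB}$ at nearby generic points of $H_{AB}$. There it is nonnegative because $V$ is convex, whatever the signs of the $\gamma_{\mathcal B}$.

Furthermore, on $E_{AB}$ this value depends only on the $\theta_i$ with $i\notin I\cup J$, and it is the same function of them on $E_{BA}$. Hence the pair $(A,B)$ changes $U$ by

$$Q_{AB}\,p(A)^{|I|}p(B)^{|J|}\{p(A)-p(B)\},\qquad Q_{AB}=Q_{BA}\ge0.$$

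We can now use the exchange step of [2]. The pairs $(A,B)$ and $(B,A)$ together contribute

$$Q_{AB}\,[p(A)p(B)]^{|J|}\,\{p(A)-p(B)\}\,\{p(A)^{|I|-|J|}-p(B)^{|I|-|J|}\}\ge0.$$

No crossing decreases $U$. This completes the proof of Theorem 1. ∎

The theorem of [2] is the case of a single ballot, whose blocks are the individual classes. We give two further examples.

1) *Rejection.* Add to the zero-one loss a reject decision of cost $\rho$, where $0<\rho<1-1/c$. The Bayes segment joining rejection to class $y$ has direction $e_y-(1-\rho)(1,\dots,1)$, so b) requires $\rho=1/2$. At that cost,

$$V(p)=-\tfrac12+\tfrac12\sum_y\{\max(p_y,1-p_y)-(1-p_y)\},$$

which has the form (2). Thus a) holds if and only if $\rho=1/2$.

2) *Short lists.* Let a decision be a list of classes, with unit loss if the true class is missing. Suppose that the allowed lists are the bases of a matroid, for instance all lists of a given length that respect quotas on disjoint groups. Every edge of the convex hull of their indicators is parallel to some $e_y-e_z$ [11]. If two nonparallel edges of a two-dimensional face share an index, the face is parallel to a triangle $e_x,e_y,e_z$. Otherwise it is a parallelogram. So b) holds. Lists of two classes out of three show that negative coefficients are needed in (2), since there

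$$V(p)=-1+\sum_{y<z}\max(p_y,p_z)-\max_yp_y .$$

*Corollary:* Suppose that the conditions of Theorem 1 hold and that every class has a unique best decision. Then every ballot with $\gamma_{\mathcal B}\ne0$ is a partition of the classes, and the asymptotic risk of the unweighted rule is nonincreasing in $k$.

*Proof:* Fix a class $y$. Near $e_y$ the function $V$ is linear, and so is $V_{\mathcal B}$ for every ballot covering $y$. The sum of the remaining ballot terms is thus linear near $e_y$ in $O$. It is homogeneous and does not involve $s_y$, so it is linear on all of $O$. By uniqueness, its coefficients vanish.

Next, append a sufficiently small positive weight to the weights (1) of the unweighted rule with $k-1$ neighbors. The result is separating, and the leading block of each partition is unchanged. By part C, the unweighted rule with $k$ neighbors does at least as well. ∎

## IV. LOSS GIVEN BY A DISTANCE BETWEEN CLASSES

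For three words $x,y,z$ of equal length, let $q(x,y,z)$ be the word whose $j$th letter is $y_j$ if $y_j=z_j$, and $x_j$ otherwise. This is the three-neighbor majority rule applied letter by letter, with ties going to the nearest neighbor $x$.

A Hamming graph has all words of a given length over a finite alphabet as vertices, two being adjacent if they differ in one letter. Its distance-preserving subgraphs that are closed under $q$ are the *quasi-median graphs* [12]–[14]. They include complete graphs, trees, cubes, and Cartesian products of these.

*Theorem 2:* Let the decisions be the classes, and let the loss be a metric $d$. The conditions of Theorem 1 hold if and only if the classes can be represented by a set of words, closed under $q$, such that

$$d(x,y)=\sum_j\gamma_j\,1\{x_j\ne y_j\},\qquad\gamma_j>0. \tag{7}$$

For the path metric of a finite connected graph, they hold if and only if the graph is quasi-median.

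*Proof:* Suppose that such words are given. Each position $j$ partitions the classes according to their letters. For generic $p$ this partition has a unique heaviest block $A_j$. We show, by an intersection argument familiar from the theory of these graphs, that the $A_j$ have a common member.

Suppose that $A_i\cap A_j$ is empty. If $y,z\in A_i$ differed in position $j$, then $q(x,y,z)$ would lie in $A_i\cap A_j$ for any $x\in A_j$. So $A_i$ lies within one block of position $j$ other than $A_j$, and $p(A_i)<p(A_j)$. The reverse inequality follows in the same way, a contradiction. Thus the $A_j$ meet in pairs. Given three or more of them, choose by induction words $x,y,z$ lying in all but possibly the first, the second, and the third, respectively. Then $q(x,y,z)$ lies in all of them.

A common member minimizes the expectation of every term of (7). Hence $V(p)=\sum_j\gamma_j\{p(A_j)-1\}$, and (2) follows by continuity and homogeneity.

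Conversely, assume (2). By the corollary, all ballots that occur in it are partitions. Taking the gradient near $e_x$ and using $d(y,y)=0$, we find

$$d(x,y)=\sum_{\mathcal B}\gamma_{\mathcal B}\,1\{\mathcal B\text{ separates }x\text{ and }y\}. \tag{8}$$

The main task is to show that the nonzero coefficients are positive. We use two observations.

(i) If every vertex of $F(s)$ is optimal at $s'\ge0$, then $F(s+\lambda s')=F(s)$ for all $\lambda\ge0$.

(ii) If $\gamma_{\mathcal B}\ne0$, then $m_{\mathcal A}$ is not identically zero for any ballot $\mathcal A\subseteq\mathcal B$. Indeed, $m_{\mathcal B}=\gamma_{\mathcal B}$ is obtained from it by successive jumps.

Fix $A,B$ for which $m_{AB}$ is not identically zero, and put $\mu=\sum_{\mathcal B\ni A,B}\gamma_{\mathcal B}$.

*Step 1: The only nonzero value of $m_{AB}$ is $\mu$.* At a generic $s$ with $m_{AB}(s)>0$, the face $F(s)$ is a segment $[g_u,g_v]$ with

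$$d(v,\cdot)-d(u,\cdot)=m_{AB}(s)(1_A-1_B). \tag{9}$$

Evaluation at $u$ and $v$ gives $u\in A$, $v\in B$, and $d(u,v)=m_{AB}(s)$. By the triangle inequality, both $u$ and $v$ are optimal at $e_u+e_v$. By (i), the face is unchanged at $s+\lambda(e_u+e_v)$ and at nearby points of $H_{AB}$. For large $\lambda$, all indicators in (6) equal one there. Hence $m_{AB}(s)=\mu$, and $\mu>0$.

*Step 2: For such $u,v$ and any $x\notin A\cup B$, we have $d(x,u)=d(x,v)\ge\mu$.* The equality follows from (9). Let $0<\lambda<1$ and $s_0=e_u+e_v+\lambda e_x$. By (6), $m_{AB}=\mu$ at generic points of $H_{AB}$ near $s_0$. By Step 1 some class in $A$ is optimal at each of them, so some $u'\in A$ is optimal at $s_0$. By (9), its loss at $s_0$ is

$$2d(u',u)+\mu+\lambda d(u',x)\ge\mu+\lambda d(u,x).$$

The loss of $x$ at $s_0$ is $2d(u,x)$. Hence $(2-\lambda)d(u,x)\ge\mu$. Now let $\lambda\to1$.

*Step 3: The sum $\mu_C=\sum_{\mathcal B\ni A,B,C}\gamma_{\mathcal B}$ is zero if $m_{ABC}$ vanishes identically, and equals $\mu$ otherwise.* The first statement follows from (6). For the second, let $m_{ABC}(s)\ne0$ at a generic point. Each of $m_{AB},m_{BC},m_{CA}$ jumps there. By Step 1, applied to each pair, each is zero on exactly one side. So $F(s)$ has exactly one edge in each of the three possible directions, and is a triangle.

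By Step 1, the class shared by the edges for $A,B$ and for $A,C$ lies in $(A\cup B)\cap(A\cup C)=A$. The other vertices are located in the same way. The three classes are thus $u\in A$, $v\in B$, $w\in C$, and since the triangle closes,

$$g_u-g_v=\mu(1_A-1_B),\qquad g_u-g_w=\mu(1_A-1_C).$$

The edge $[g_u,g_v]$ is optimal on the side $s(C)<s(A)$, so $m_{ABC}(s)=\mu$.

Each of $u,v,w$ has loss $2\mu$ at $e_u+e_v+e_w$. A class in $A\cup B\cup C$ is at distance at least $\mu$ from two of them, by the displayed equations. Any other class is at distance at least $\mu$ from $u$ and $v$, by Step 2. So $u,v,w$ are all optimal there. Moving $s$ far in this direction, as in Step 1, gives $\mu_C=m_{ABC}(s)=\mu$.

*Step 4: Positivity.* Since the ballots are partitions, $\sum_{C\ni x}\mu_C=\mu$ for each $x\notin A\cup B$. By Step 3, $x$ lies in exactly one set $C$ for which $m_{ABC}$ is not identically zero. By (ii), this set is the block of $x$ in every partition that contains $A,B$ and has a nonzero coefficient. So there is exactly one such partition, and its coefficient is $\mu>0$. By (ii) again, every partition with a nonzero coefficient arises in this way.

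Now give each class one letter for each of these partitions, naming its block. Then (8) becomes (7). Comparing (8) with (2) at the vectors $e_y$ shows that every entry of $b$ is $-\sum\gamma_{\mathcal B}$. The least expected distance is therefore $\sum\gamma_{\mathcal B}\{1-V_{\mathcal B}(p)\}$. Since the coefficients are positive, an optimal class must lie in a heaviest block of every partition. For $p=(3e_x+2e_y+2e_z)/7$ these blocks are unique, and they spell $q(x,y,z)$. So the set of words is closed under $q$.

Finally, let $d$ be the path metric of a graph, and let $u,v$ be adjacent. They are the only optimal classes at $e_u+e_v$. They remain tied at suitable nearby points of $O$, since $g_u-g_v$ has opposite signs at $u$ and $v$. Hence $[g_u,g_v]$ is a Bayes face. By Steps 1 and 4, one partition separating them has coefficient $d(u,v)=1$. By (8), no other partition with a nonzero coefficient separates them. Every partition separates some adjacent pair, so all coefficients in (7) equal one, and the graph is quasi-median. The converse is a case of the first part of the proof. ∎

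For example, equal weights are best for absolute error on ordered classes, for distance between the nodes of a tree, and for Hamming loss on all binary label vectors of a given length. They are not always best for Kendall's distance between rankings of three items, whose graph is a hexagon and is not quasi-median.

## V. CONCLUSION

For a finite loss matrix, with ties resolved by using fewer neighbors, the theorem of Bailey and Jain holds for all $k$ exactly when the Bayes risk is built from plurality votes as in (2). For every other loss, weighting can help even though all $k$ neighbors are equally informative, and the largest possible gain has order $k^{-1/2}$. The distribution that exhibits this gain depends on $k$, and we do not claim that one weighted rule is better for all distributions.
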